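\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tO}{\widetilde{O}}
\def\hat{\widehat}

\begin{document}
\title{An $n^{-2/3}$ barrier for monotone\\ Kozachenko--Leonenko tests of independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berrett and Samworth showed that, when one marginal is known, their nearest neighbour test \texttt{MINT} detects mutual information at some level $o(n^{-1/2})$, uniformly over classes of smooth densities with $\alpha$ moments. We ask how far the exponent can be raised. For every $\kappa<1$, and provided the constants defining the class are large enough, we construct alternatives with mutual information above $n^{-2/3}$ whose samples look less dependent than independent samples do, simultaneously for all numbers of neighbours $k\le n^\kappa$. Any test that is monotone in the corresponding estimates therefore has asymptotic power at most its size, however the values of $k$ are selected, averaged or aggregated. Conversely, in dimension $d$, with smoothness above $d/2$ and one known marginal, a single well-chosen $k$ attains every exponent below $2\alpha/(3\alpha+d)$. Thus $2/3$ is the exact limit as $\alpha\to\infty$.
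\end{abstract}

\section{Introduction}

Mutual information vanishes only under independence, and it can be estimated from nearest neighbour distances, so it is a natural basis for an omnibus test. The price is a tuning parameter, the number $k$ of neighbours. Small values give a noisy statistic, while large values may conceal dependence confined to a small part of the population. One might hope to escape this conflict by choosing $k$ from the data, or by combining many values. We show that there is a polynomial limit to what such devices can achieve.

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be a sample from a density $f$ on $\R^d=\R^{d_X}\times\R^{d_Y}$, with marginals $f_X,f_Y$ and mutual information $I(f):=\int f\log\{f/(f_Xf_Y)\}$. The test \texttt{MINT} of \citet{BS} estimates $I(f)$ using the entropy estimator of \citet{KL}, weighted as in \citet{BSY}. Theorem~2 of \citet{BS} concerns the case where $f_Y$ is known. It provides an unspecified sequence $b_n=o(n^{-1/2})$ such that the power tends to one, uniformly over smooth alternatives with $I(f)>b_n$. Their Theorem~4 gives uniform consistency of a permutation version when $I(f)$ is bounded away from zero. They also propose data-driven and multiscale versions, and in one of their simulations the multiscale version beats the best single~$k$.

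Minimax rates for independence testing are now known for $L_2$ separation \citep{BKS,ALMM,KBW} and, up to logarithms, for mutual information on finite alphabets \citep{SST}. These results do not describe the power of nearest neighbour methods. Closer to our question are the detection thresholds found by \citet{Bhat} and \citet{Kan} for graph-based two-sample tests, and by \citet{ADN} and \citet{LH} for Chatterjee's coefficient and a version with many neighbours. Their negative results treat one statistic at a time and rest on central limit theorems, with $k$ fixed or $k=o(n^{1/4})$. We know of no earlier result that limits the local power of \texttt{MINT}, or that applies to all values of $k$ at once.

Our main result, Theorem~\ref{Thm:Main}, is a coupling. Fix $\kappa<1$ and one of the classes of \citet{BS} with sufficiently large constants. We find $f_n$ in this class with $n^{2/3}I(f_n)\to\infty$, and couple a sample from $f_n$ with a sample from the product of its marginals. With probability tending to one, the two samples have the same $X$-values and the same $Y$-values, and the dependent sample has the \emph{smaller} estimated mutual information for every $k\le n^\kappa$. No test that treats larger estimates as stronger evidence can then have non-trivial power, even if it is tuned with knowledge of $f_n$. Yet $f_n$ is easy to detect: Fisher's exact test on one $2\times2$ table does so from the first $n^{2/3}$ observations. In the other direction, Theorem~\ref{Thm:Upper} improves the guarantee of \citet{BS} by a power of $n$, and shows that the exponent $2/3$ is approached as the number of moments grows.

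We use several existing ideas. Bounding fluctuations from below by coupling with a nearly indistinguishable perturbation is the method of \citet{Chat}, and perturbations with random signs go back to \citet{Ing}. To preserve the marginal samples we use a second moment bound from the broken sample problem \citep{BH,JWX}. The cancellation of bias by weighting is due to \citet{BSY}.

Section~\ref{Sec:Tests} defines the estimators and tests. The lower bound is presented in Section~\ref{Sec:Lower} and the upper bound in Section~\ref{Sec:Upper}. All proofs are deferred to Section~\ref{Sec:Proofs}.

We write $|A|$ for the Lebesgue measure of a set, $V_d$ for the volume of the unit Euclidean ball, $e_1$ for the first coordinate vector and $\Psi$ for the digamma function. A \emph{sample} consists of $n$ independent observations unless stated otherwise. Constants $C,c>0$ may change from line to line, and $\tO(u)$ denotes a quantity bounded in modulus by $n^{o(1)}u$, with a deterministic factor that is uniform in all indices. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

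\section{Nearest neighbour tests}
\label{Sec:Tests}

\subsection{Estimators and classes of densities}

For $\bZ=(Z_1,\ldots,Z_n)$, let $\rho_{(j),i}$ be the distance from $Z_i$ to its $j$th nearest neighbour, and set
\[
T_j(\bZ):=\sum_{i=1}^n\log\rho_{(j),i}^d,\qquad
\hat H_j(\bZ):=\frac{T_j(\bZ)}{n}+\log\{V_d(n-1)\}-\Psi(j).
\]
With $\hat H_j^X$ and $\hat H_j^Y$ computed likewise from the marginal samples, the estimate of mutual information is $\hat I_j:=\hat H_j^X+\hat H_j^Y-\hat H_j$. For weights summing to one, put $\hat H^w:=\sum_jw_j\hat H_j$. The weights of \citet{BS} form the set $\mathcal W_d^{(k)}$ of such vectors that are supported on $\{\lfloor ik/d\rfloor:1\le i\le d\}$ and satisfy
\begin{equation}
\label{Eq:Weights}
\sum_jw_j\frac{\Gamma(j+2l/d)}{\Gamma(j)}=0,\qquad l=1,\ldots,\lfloor d/4\rfloor.
\end{equation}
For large $k$ they can be chosen with bounded norm \citep{BSY}.

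Let $\theta=(\alpha,\beta,\nu,\gamma,a)$, where $a:(0,\infty)\to[1,\infty)$ is decreasing and $a(\delta)=\delta^{-o(1)}$ as $\delta\searrow0$. As in Theorem~2 of \citet{BS}, we assume throughout that
\[
\alpha>d\quad\text{and}\quad\beta>d/2.
\]
In particular $\beta>1$. With $r:=\lceil\beta\rceil-1$, the class $\mathcal F_{d,\theta}$ consists of the $r$-times differentiable densities $g\le\gamma$ on $\R^d$ with $\int\|z\|^\alpha g(z)\,dz\le\nu$ and
\[
\max\biggl\{\max_{1\le l\le r}\|g^{(l)}(z)\|\,,\ \frac{\|g^{(r)}(z')-g^{(r)}(z)\|}{\|z'-z\|^{\beta-r}}\biggr\}\le a(g(z))\,g(z)
\]
whenever $g(z)>0$ and $0<\|z'-z\|\le\{8d^{1/2}a(g(z))\}^{-1}$. Our alternatives belong to
\[
\mathcal F_\theta:=\{f\in\mathcal F_{d,\theta}:f_Xf_Y\in\mathcal F_{d,\theta},\ f_Y\in\mathcal F_{d_Y,\theta}\},
\]
which is their class $\mathcal F_{d_X,d_Y,(\theta,\theta)}$. It increases with $\nu$, $\gamma$ and $a$.

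\subsection{Monotone tests}

Call $\bz'$ a \emph{re-pairing} of $\bz$ if it is obtained by permuting the $y$-values. The marginal entropy estimates are then unchanged, so $\hat I_j(\bz')-\hat I_j(\bz)=\{T_j(\bz)-T_j(\bz')\}/n$.

For $\kappa\in(0,1)$ and $W\ge1$, let $\mathcal V_n$ be the set of vectors $w$ with $\sum_jw_j=1$ and $\sum_j|w_j|\le W$ that are supported in $[k/W,k]$ for some $k\le n^\kappa$. It contains the coordinate vectors and, for large $W$, any bounded choice of weights in $\mathcal W_d^{(k)}$. A randomised test $\psi:(\R^d)^n\to[0,1]$ is \emph{$(\kappa,W)$-monotone} if $\psi(\bz)\le\psi(\bz')$ whenever $\bz'$ is a re-pairing of $\bz$ and
\[
\hat H^w(\bz')\le\hat H^w(\bz)\quad\text{for all }w\in\mathcal V_n.
\]
In words, a re-pairing that raises every estimate of mutual information may not make rejection less likely. The dependence of $\psi$ on the marginal samples is unrestricted.

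The test \texttt{MINTknown} compares the weighted estimate of mutual information with $B$ copies in which the $Y_i$ are redrawn from $f_Y$. The test \texttt{MINTunknown} uses $B$ random re-pairings instead. Each rejects when the Monte Carlo $p$-value is at most $q$, and has size at most $q$. In both cases the law of the comparison statistics depends on the data only through the marginal samples. Both tests are therefore monotone when $w\in\mathcal V_n$.

The following tests are monotone for the same reason, provided they use at most $n^\kappa$ neighbours: \texttt{MINTauto}, which selects $k$ from randomly re-paired data; \texttt{MINTav}, which averages over $k$; and every permutation test whose statistic is non-decreasing in each $\hat I_j$. The last family includes all non-negative weightings, the maximum of the standardised estimates, and the minimum-$p$ and Fisher combinations.

\section{Dependence that is missed at every scale}
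\label{Sec:Lower}

Write $d_*:=\max(d_X,d_Y)$ and
\[
\tau^*(\kappa):=\min\biggl\{\frac{1+\kappa}{2}\,,\ \frac23-\frac{(1-\kappa)d_*}{3(\alpha+d_*)}\biggr\},
\]
so that $\tau^*(\kappa)<2/3$.

\begin{thm}
\label{Thm:Main}
Given $d_X,d_Y,\alpha$ and $\beta$, there exist $\nu,\gamma$ and $a$ such that the following holds for every $\kappa\in(0,1)$ and $\tau>\tau^*(\kappa)$. For all large $n$, there are $f_n\in\mathcal F_\theta$ with $I(f_n)\ge n^{-\tau}$, and a coupling of a sample $\bZ$ from $f_n$ with a sample $\bZ'$ from $f_{n,X}f_{n,Y}$, such that $\bZ'$ is a re-pairing of $\bZ$ with probability tending to one, and
\[
\max_{1\le j\le n^\kappa}\biggl|\frac{\hat I_j(\bZ')-\hat I_j(\bZ)}{s_n(j)}-1\biggr|\to0
\]
in probability. Here $s_n(1)\ge s_n(2)\ge\cdots$ are positive, deterministic and satisfy $\inf_js_n(2j)/s_n(j)\to1$. Moreover, $f_n/(f_{n,X}f_{n,Y})\to1$ uniformly on $\{f_{n,X}f_{n,Y}>0\}$.
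\end{thm}

The slow variation of $s_n$ allows us to include the signed weights of~\eqref{Eq:Weights}.

\begin{cor}
\label{Cor:Power}
For these alternatives, every fixed $W\ge1$ and every sequence $(\psi_n)$ of $(\kappa,W)$-monotone tests,
\[
\E_{f_n}\psi_n\le\E_{f_{n,X}f_{n,Y}}\psi_n+o(1).
\]
\end{cor}

Letting $\kappa\searrow0$ shows that the exponent $1/2$ in Theorem~2 of \citet{BS} cannot be raised for the polylogarithmic $k$ that the theorem permits. For general $\kappa$, no monotone test reaches $2/3$. The corollary says nothing about two-sided rules, choices of $k$ that vary with position, values $k=n^{1-o(1)}$, or the different estimator of \citet{KSG}.

The construction has two parts. First, we place all the dependence in small isolated clusters. When $j$ is well above the cluster size, the $j$th neighbour of a point in such a cluster lies far away. The estimate $\hat I_j$ then responds linearly to the dependence, and we arrange the surrounding mass so that the response is negative and almost constant in $j$. Second, for smaller $j$, we compensate for any response by means of the following result, which may be useful elsewhere. It shifts the estimates at all scales below $K$ by a prescribed amount without changing the distribution of the data.

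\begin{prop}
\label{Prop:Shift}
Fix $\epsilon>0$ and an axis-parallel cube $Q\subset\R^d$. Let $f_0=f_Xf_Y$, which may depend on $n$, be constant and bounded away from zero on $Q$. Suppose that
\[
K\ge n^{2\epsilon}\quad\text{and}\quad n^\epsilon K\le t\le n^{-\epsilon}(n/K)^{1/2}.
\]
Then two samples $\bZ,\bZ'$ from $f_0$ can be coupled so that, with probability $1-O(n^{-\epsilon/2})$, the sample $\bZ'$ is a re-pairing of $\bZ$ and
\begin{equation}
\label{Eq:Shift}
\bigl|T_j(\bZ)-T_j(\bZ')-t\one_{\{j\le K\}}\bigr|\le Ct\Bigl\{\min\Bigl(\frac jK,\frac Kj\Bigr)^{1/d}+n^{-\epsilon/3}\Bigr\}
\end{equation}
for all $j\le n^{1-\epsilon}$. The constants do not depend on $K$ or $t$.
\end{prop}

The bound~\eqref{Eq:Shift} does not determine the sign of the shift when $j\asymp K$. We therefore apply it at many dyadic scales with slowly decreasing values of $t$. Each uncertain transition is then outweighed by the shifts at larger scales, or by the response to the isolated clusters.

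\section{Attainable exponents}
\label{Sec:Upper}

\begin{thm}
\label{Thm:Upper}
Fix $\theta$ with $\alpha>d$ and $\beta>d/2$, as well as $q\in(0,1)$ and $\epsilon>0$. Let $n^\epsilon\le k\le n^{1-\epsilon}$ and $B\to\infty$. Estimate the joint entropy and the entropy of $Y$ with weights of bounded norm in $\mathcal W_d^{(k)}$ and $\mathcal W_{d_Y}^{(k)}$ respectively. Then the power of \emph{\texttt{MINTknown}} tends to one, uniformly over $f\in\mathcal F_\theta$ with
\begin{equation}
\label{Eq:Separation}
I(f)\ge n^\epsilon\bigl\{(nk)^{-1/2}+(k/n)^{\alpha/(\alpha+d)}\bigr\}.
\end{equation}
The same holds for \emph{\texttt{MINTunknown}} over those $f$ that also satisfy $\int(f-f_Xf_Y)^2/(f_Xf_Y)\le1/2$.
\end{thm}

The two terms in~\eqref{Eq:Separation} balance at $k\asymp n^{\kappa_0}$, where $\kappa_0:=(\alpha-d)/(3\alpha+d)$. To compare the theorems, take $\nu,\gamma,a$ at least as large as in Theorem~\ref{Thm:Main}, and take $W$ large. Let $\tau_{\mathrm{opt}}(\kappa)$ be the supremum of the $\tau$ for which some sequence of $(\kappa,W)$-monotone tests of size at most $q$, with access to $f_Y$, has power tending to one uniformly over $\{f\in\mathcal F_\theta:I(f)\ge n^{-\tau}\}$. Then
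\[
\tau_{\mathrm{opt}}(\kappa)=\frac{1+\kappa}2\quad\text{if }\kappa\le\kappa_0,
\qquad
\frac{2\alpha}{3\alpha+d}\le\tau_{\mathrm{opt}}(\kappa)\le\tau^*(\kappa)<\frac23\quad\text{if }\kappa>\kappa_0.
\]
In the second case we do not identify the exponent for finite $\alpha$. The gap is less than $2d/(9\alpha)$, and this also bounds the gain in exponent from any monotone aggregation over the best single $k$. In particular, $\tau_{\mathrm{opt}}(\kappa)\to2/3$ as $\alpha\to\infty$ for every $\kappa\in[1/3,1)$.

\section{Proofs}
\label{Sec:Proofs}

We use the Mecke formula: for a Poisson process $\eta$ with intensity $\lambda$,
\[
\E\sum_{x\in\eta}u(x,\eta\setminus\{x\})=\int\E u(x,\eta)\,\lambda(x)\,dx.
\]
In particular, a property that holds w.o.p.\ at each fixed location holds w.o.p.\ at all points of $\eta$ in a region of mass $O(n)$. The $\lambda$-mass of the ball reaching from a fixed location to its $j$th nearest point has the law of a $\mathrm{Gamma}(j,1)$ variable $\Gamma_j$, up to truncation at the total mass.

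\subsection{Proofs from Section~\ref{Sec:Lower}}

We couple unordered samples. Ordered ones are recovered by listing the $X$-values in a uniformly random order, using the same order whenever the values coincide. The next lemma is a simple form of the bounds of \citet{BH} and \citet{JWX}.

\begin{lemma}
\label{Lemma:Broken}
Let $P=P_X\otimes P_Y$. Let $u\ge-1$ integrate to zero in each variable separately, with $\varrho:=\int u^2\,dP<1$. Draw $N$ independent pairs from $(1+u)P$, re-pair them uniformly at random, and let $\mathcal L_u$ be the density of the result with respect to $P^{\otimes N}$. Then $\|\mathcal L_u-1\|_2^2\le\varrho/(1-\varrho)$. If $|u|\le1$, then also $\|(\mathcal L_u+\mathcal L_{-u})/2-1\|_2^2\le\varrho^2/(1-\varrho^2)$.
\end{lemma}

\begin{proof}
For $S,S'\subseteq\{1,\ldots,N\}$ of the same size $l$, let $v_{S,S'}$ be the average of $\prod_{i\in S}u(x_i,y_{\sigma(i)})$ over bijections $\sigma:S\to S'$. Expanding the product in the likelihood gives
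\[
\mathcal L_u=\sum_{l=0}^N\binom Nl^{-1}\sum_{S,S'\text{ of size }l}v_{S,S'}.
\]
Distinct $v_{S,S'}$ are orthogonal, since some variable occurs in only one of them, and $\|v_{S,S'}\|_2^2\le\varrho^l$. Hence the $l$th term has squared norm at most $\varrho^l$. Averaging over the sign of $u$ removes the odd terms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Shift}]
Let $\lambda\asymp n$ be the value of $nf_0$ on $Q$, and call $\lambda|A|$ the mass of a set $A$. Fix concentric cubes $Q_0\subset Q_1\subset Q$ with distinct side lengths. Tile $Q_0$ by $N\asymp n/K$ congruent cubes, called cells, of mass between $K/2$ and $K$. For a cell $c$ with centre $(x^c,y^c)$, define
\[
u_c(x,y):=\mathrm{sgn}(x_1-x_1^c)\,\mathrm{sgn}(y_1-y_1^c)\,\one_{\{(x,y)\in c\}}.
\]
Put $\vartheta:=(n^\epsilon/t)^{1/2}$ and $p:=2t/(\lambda|Q_0|\vartheta^2)$. Then
\begin{equation}
\label{Eq:Params}
K\vartheta^2\le1,\qquad p\to0,\qquad NpK\vartheta^2\asymp t.
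\end{equation}
Let $\sigma_c$ be independent, taking each of the values $\pm1$ with probability $p/2$ and the value $0$ otherwise. Call $c$ \emph{marked} if $\sigma_c\ne0$, and set $h:=\vartheta\sum_c\sigma_cu_c$. There are at most $2Np$ marked cells w.o.p.

Given a configuration $\eta^0$, form $\eta^1$ by replacing the points in each marked cell with the same number of independent points, drawn from the density on that cell proportional to $1+h$. In Steps~1 and~2, $\eta^0$ is a homogeneous Poisson process of rate $\lambda$ on $\R^d$. Given $(\sigma_c)$, the process $\eta^1$ is then Poisson with intensity $\lambda(1+h)$. For $i=0,1$, let $v^i(x)$ be the mass of the ball reaching from $x$ to its $j$th neighbour in $\eta^i\setminus\{x\}$, and define
\[
G_j:=\sum_{x\in\eta^1\cap Q_1}\log\frac{v^1(x)}j-\sum_{x\in\eta^0\cap Q_1}\log\frac{v^0(x)}j.
\]

\textbf{Step 1:} We show that
\begin{equation}
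\label{Eq:MeanG}
\E G_j=-t\one_{\{j\le K\}}+O\bigl(t\min(j/K,K/j)^{1/d}\bigr).
\end{equation}
Let $U_x(v)$ be the integral of $\lambda h$ over the ball of mass $v$ about $x$, and let $v_x(s)$ solve $v+U_x(v)=s$. Since $\int h=0$, the Mecke formula gives $\E G_j=\E\mu(\Gamma_j)$, where
\[
\mu(s):=\lambda\int_{Q_1}\E\Bigl[\{1+h(x)\}\log\frac{v_x(s)}s\Bigr]\,dx.
\]
The function $U_x$ is $\vartheta$-Lipschitz and vanishes at zero, so
\[
\{1+h(x)\}\log\frac{v_x(s)}s=-\frac{U_x(s)}s+O\Bigl(\frac{\vartheta|U_x(s)|}s\Bigr).
\]
We have $\E U_x(s)=0$. Only cells cut by the boundary of the ball contribute to $U_x(s)$, so $\E|U_x(s)|\le Cp\vartheta s\min\{1,(K/s)^{1/d}\}$. The integrand in $\mu(s)$ is therefore $O(p\vartheta^2\min\{1,(K/s)^{1/d}\})$, and
\begin{equation}
\label{Eq:mu1}
|\mu(s)|\le Ct(K/s)^{1/d}.
\end{equation}
Outside a deterministic set of $x$ of mass $O(n(s/K)^{1/d})$, every $u_c$ is constant on the ball of mass $2s$ about $x$. For such $x$ we have $v_x(s)=s/\{1+h(x)\}$, and the integrand equals $-p\{\vartheta^2/2+O(\vartheta^4)\}\one_{\{x\in Q_0\}}$. Hence
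\begin{equation}
\label{Eq:mu2}
|\mu(s)+t|\le Ct\{(s/K)^{1/d}+1/K\}.
\end{equation}
Both bounds hold for all $s>0$. We obtain~\eqref{Eq:MeanG} from~\eqref{Eq:mu2} and $\E\Gamma_j^{1/d}\le j^{1/d}$ when $j\le K$, and from~\eqref{Eq:mu1} and $\E\Gamma_j^{-1/d}\le(j-1)^{-1/d}$ when $j>K$.

\medskip
\textbf{Step 2:} We show that, w.o.p.,
\begin{equation}
\label{Eq:ConcG}
G_j-\E G_j=\tO\bigl((KNp)^{1/2}\bigr)=\tO(tn^{-\epsilon/2}).
\end{equation}
Cap each $v^i(x)$ at $j\log^2n$. This has no effect w.o.p. All variables in this step have polynomially bounded second moments, so modifications on events of negligible probability change their means negligibly.

Partition $Q_1$ into cubes $b$ of mass of order $\max(j,K)$, and let $G_{j,b}$ be the contribution of $b$ to $G_j$. Let $M_b$ count the marked cells that meet some ball of mass $j\log^2n$ centred in $b$. We claim that, w.o.p.,
\begin{equation}
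\label{Eq:Block}
G_{j,b}=\tO\bigl((KM_b)^{1/2}\bigr).
\end{equation}
Assume this for the moment. The pairs $(G_{j,b},M_b)$ split into polylogarithmically many classes, each consisting of independent pairs. Also, $\sum_b\E M_b=\tO(Np)$, and $\max_bM_b\le2Np$ w.o.p. Truncating according to these bounds and applying Bernstein's inequality in each class gives~\eqref{Eq:ConcG}.

To prove~\eqref{Eq:Block} we may assume that $M_b\ge1$, since otherwise $G_{j,b}=0$. Fix $x\in b$. By Hoeffding's inequality for the signs, a union bound over integer $v$ and the Lipschitz property, w.o.p.\ we have, for all $v\le j\log^2n$,
\begin{equation}
\label{Eq:U}
|U_x(v)|\le\vartheta v\quad\text{and}\quad U_x(v)=\tO(K\vartheta M_b^{1/2})=\tO\bigl((KM_b)^{1/2}\bigr).
\end{equation}
If $j\le K$ then $\vartheta j\le j^{1/2}$, and if $j>K$ then $KM_b=\tO(j)$. So $U_x(v)=\tO(j^{1/2})$ in both cases. Concentration of $\Gamma_j$ now shows that, w.o.p.,
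\begin{equation}
\label{Eq:Single}
\log\{v^i(x)/j\}=\tO(j^{-1/2})\quad\text{for all }x\in\eta^i\cap Q_1\text{ and }i=0,1.
\end{equation}

Suppose that $j\le K$, and condition on $(\sigma_c)$. Divide $b$ into $O(K/j)$ subcubes of mass of order $j$. By~\eqref{Eq:Single}, each contributes $\tO(j^{1/2})$ to either of the two sums in $G_{j,b}$, and these contributions again split into polylogarithmically many independent classes. By Hoeffding's inequality, each sum is w.o.p.\ within $\tO(K^{1/2})$ of its conditional mean. The two conditional means differ by $O(K\vartheta)=O(K^{1/2})$, which proves~\eqref{Eq:Block}.

Suppose now that $j>K$. There are $\tO(\min(j,KM_b))$ points of either process in the marked part of $b$, and by~\eqref{Eq:Single} they contribute $\tO((KM_b)^{1/2})$. The remaining $O(j)$ points are common to both processes. Consider a ball of integer mass at most $2j$ about such a point $x$. Its $\eta^0$-count and $\eta^1$-count differ only through the marked cells. By Poisson concentration and~\eqref{Eq:U}, the difference is $\tO((KM_b)^{1/2})$ w.o.p. Moreover, w.o.p., every annulus between two such balls with mass $v\ge\log^2n$ contains at least $v/2$ points of $\eta^0$. It follows that $v^1(x)-v^0(x)=\tO((KM_b)^{1/2})$. Since $v^i(x)\asymp j$, summing over the common points proves~\eqref{Eq:Block}.

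\medskip
\textbf{Step 3:} We pass to samples. Change the intensity outside $Q$ so that $\eta^0$ has intensity $nf_0$. W.o.p., every ball in $Q$ of a fixed small radius contains more than $n^{1-\epsilon}+1$ points of each process. On this event, the first $n^{1-\epsilon}$ neighbours of each point in $Q_1$ lie in $Q$. Also, no point $z\notin Q_1$ has one of these neighbours in $Q_0$, because the ball about $z$ of radius $\mathrm{dist}(z,Q_0)$ contains one of the small balls. Therefore $T_j(\eta^1)-T_j(\eta^0)=G_j$ for all $j\le n^{1-\epsilon}$.

The event that $\eta^0$ has exactly $n$ points has probability of order $n^{-1/2}$, and from now on we condition on it. Then $\eta^0$ is a sample from $f_0$. By~\eqref{Eq:MeanG} and~\eqref{Eq:ConcG}, the pair $(\eta^0,\eta^1)$ satisfies~\eqref{Eq:Shift} for all $j\le n^{1-\epsilon}$, w.o.p.

\medskip
\textbf{Step 4:} We make $\eta^1$ a re-pairing of $\eta^0$. Let $\mathcal H$ be generated by the set of marked cells (without their signs), the numbers $N_c$ of points in the cells, and the points outside the marked cells. Given $\mathcal H$, the two configurations are independent, and each is independent across cells. By the second part of Lemma~\ref{Lemma:Broken}, the laws of their marginal samples in one marked cell have $\chi^2$-divergence at most $2\vartheta^4$. Over at most $2Np$ marked cells, the divergence is at most
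\[
\exp(4Np\vartheta^4)-1=O(t\vartheta^2/K)=O(n^{-\epsilon}).
\]
We may therefore couple $\eta^0$ and $\eta^1$ afresh, keeping their conditional laws given $\mathcal H$, so that one is a re-pairing of the other with probability $1-O(n^{-\epsilon/2})$.

The bound~\eqref{Eq:Shift} survives this change. Indeed, given $\mathcal H$, draw copies $\bar\eta^0,\bar\eta^1$ independently of each other and of the new pair. Then
\[
T_j(\eta^0)-T_j(\eta^1)=\{T_j(\eta^0)-T_j(\bar\eta^1)\}-\{T_j(\bar\eta^0)-T_j(\bar\eta^1)\}+\{T_j(\bar\eta^0)-T_j(\eta^1)\},
\]
and Step~3 applies to each of the three brackets.

\medskip
\textbf{Step 5:} Finally, we show that $\eta^1$ is nearly a sample from $f_0$. Condition only on the counts $N_c$, which are at most $2K$ w.o.p., and on the points outside $Q_0$. The density of the law of $\eta^1$ with respect to that of $\eta^0$ is $\prod_c\{1+p(L_c-1)\}$, where $L_c$ is the average over the two signs of $\prod_{z}\{1\pm\vartheta u_c(z)\}$, the product running over the points in $c$. Under the law of $\eta^0$,
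\[
\E(L_c-1)^2=\sum_{l\ge2\text{ even}}\binom{N_c}l\vartheta^{2l}\le C(K\vartheta^2)^2.
\]
By~\eqref{Eq:Params}, the $\chi^2$-divergence is at most $\exp(Ct^2/N)-1=O(n^{-2\epsilon})$. So $\eta^1$ can be coupled to equal a sample $\bZ'$ from $f_0$ with probability $1-O(n^{-\epsilon})$. We take $\bZ:=\eta^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Both marginals of our example will lie in the smoothness classes, so by symmetry we may assume that $d_X=d_*$.

\medskip
\textbf{Step 1:} We choose the parameters. Put $r^*:=(1-\kappa)d_*/(\alpha+d_*)\in(0,1/2)$ and $\kappa^*:=(1-2r^*)/3\in(0,1/3)$, so that $\tau^*(\kappa)=\{1+\min(\kappa,\kappa^*)\}/2$. If $\kappa<\kappa^*$, take $r_A:=0$ and $r_m$ slightly below $(1-\kappa)/2$. Otherwise take $r_A$ and $r_m$ slightly below $r^*$ and $\kappa^*$ respectively, noting that $r^*+\kappa^*=(1-\kappa^*)/2$. In both cases we can ensure that $r_A+r_m>1-\tau$ and
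\begin{gather}
0<\min(r_m,\kappa)<r_A+r_m<\{1-\min(r_m,\kappa)\}/2,\label{Eq:Cond1}\\
r_A(1+\alpha/d_X)+\max(r_m,\kappa)<1.\label{Eq:Cond2}
\end{gather}
Set $A:=\lceil n^{r_A}\rceil$, $m:=n^{r_m}$, $J:=\lceil\log n\rceil$ and $D:=J^3$.

\medskip
\textbf{Step 2:} We construct $f_n$. Let $E(x):=e^{-1/x}\one_{\{x>0\}}$ and $F(x):=E(x)/\{E(x)+E(1-x)\}$, and let $\varphi$ be the density proportional to $F(3x)F(3-3x)$. It is supported on $[0,1]$ and constant on $[1/3,2/3]$. A \emph{blob at $z$} is the translate by $z$ of the tensor power of $\varphi$ in the relevant dimension.

Let $f_Y$ be the mixture of three blobs, called \emph{rows} $v=0,1,2$, at $10Dve_1$, with probabilities $1-3D^{-\alpha}$, $D^{-\alpha}$ and $2D^{-\alpha}$. To define $f_X$, choose $A$ non-zero \emph{sites} in $10D\mathbb Z^{d_X}$, each of norm at most $CDA^{1/d_X}$. Let $i^*=O(J^2)$ be the least non-negative integer with $m2^{i^*/J}\ge4n^\kappa$. At each site $x_0$ we place:
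\begin{itemize}
\item two \emph{satellites}, of types $u=2,3$, which are blobs at $x_0-uDe_1$, each with probability $mD^\alpha/n$;
\item a \emph{ladder} of blobs at $x_0+2ie_1$, $0\le i\le i^*$, such that blobs $0,\ldots,i$ together have probability $2^{i/J}mD^\alpha/n$.
\end{itemize}
By~\eqref{Eq:Cond2}, these blobs contribute $o(1)$ to the total probability and to the $\alpha$th moment. We give the remaining probability to a \emph{core} blob at the origin.

Write $f_0:=f_Xf_Y$. Let $h_X$ equal $1$ on satellites of type~2 and $-1$ on satellites of type~3. Let $h_Y$ equal $2$ on row~1 and $-1$ on row~2. Both functions vanish elsewhere, and both have mean zero. Hence
\[
f_n(x,y):=f_0(x,y)\{1+J^{-1/2}h_X(x)h_Y(y)\}
\]
has marginals $f_X$ and $f_Y$. Call a point \emph{active} if $h_Xh_Y\ne0$ there. The active points form a product set of probability $6Am/n$ under both densities. The conditional $f_0$-mean of $(h_Xh_Y)^2$ on this set is $2$, so
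\[
I(f_n)=\{1+o(1)\}\frac{6Am}{nJ}\ge n^{-\tau}
\]
for large $n$.

To check membership of the class, note that $|\varphi^{(l)}|\le C_l\,\varphi\log^{2l}(e+1/\varphi)$. Each of $f_n,f_0,f_X,f_Y$ is a mixture $g$ of blobs with disjoint supports. It is therefore uniformly bounded, and satisfies $\|g^{(l)}\|\le C_l\,g\log^{2l}(e+1/g)$. Take $a(\delta):=C\log^{2\lceil\beta\rceil}(e+1/\delta)$ with $C$ large. The case $l=1$ shows that $g$ is comparable to $g(z)$ within distance $1/a(g(z))$ of $z$. The case $l=\lceil\beta\rceil$ then gives the H\"older condition. The $\alpha$th moments are bounded as well. So $f_n\in\mathcal F_\theta$ for large $n$, with $\nu,\gamma,a$ depending only on $d_X,d_Y,\alpha,\beta$.

\medskip
\textbf{Step 3:} We couple a sample $\bZ$ from $f_n$ with a sample $\bZ^{(0)}$ from $f_0$. Use the same inactive points in both, and hence the same number of active points. Lemma~\ref{Lemma:Broken}, applied on the active set with $\varrho=2/J$, lets us couple the active points so that $\bZ^{(0)}$ is a re-pairing of $\bZ$ with probability $1-O(J^{-1/2})$. Put $\Delta:=2dAmJ^{1/2}/(3D)$. We claim that, with probability tending to one and uniformly in $j\le n^\kappa$,
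\begin{equation}
\label{Eq:Satellite}
T_j(\bZ)-T_j(\bZ^{(0)})=
\begin{cases}
O(AmJ)&\text{if }j<mJ^2,\\
\{1+o(1)\}\Delta&\text{if }j\ge mJ^2.
\end{cases}
\end{equation}
We work on an event, of probability tending to one, on which two things hold in both samples. First, all interpoint distances exceed $n^{-3}$. Second, in each row, the counts in the core, in each satellite and in each initial segment of a ladder are within a factor $1+O(J^{-2})$ of their means.

Each inactive point then has at least $n^\kappa$ inactive neighbours closer than any active point. For points in the core or on a ladder, these neighbours lie within distance $o(D)$, while active points are at distance at least $D$. For satellite points in row~0, the corresponding distances are $4D$ and $9D$. So the inactive points contribute equally to $T_j(\bZ)$ and $T_j(\bZ^{(0)})$. Each of the $O(Am)$ active points has its $j$th neighbour at a distance in $[n^{-3},4D]$, which gives the first case of~\eqref{Eq:Satellite}.

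Now let $j\ge mJ^2$, and consider an active point of type $u$ in row $v\in\{1,2\}$. Its nearest neighbours are the $O(m)$ satellite points at the same site and in the same row. Next come the points on the ladder at that site and in that row. Blob $i$ of the ladder is at distance $uD+2i+O(1)$, and blobs $0,\ldots,i$ contain $vm2^{i/J}\{1+O(J^{-2})\}$ points. The distance $\rho$ to the $j$th neighbour is therefore $uD+2J\log_2\{j/(vm)\}+O(1)$, whence
\[
\log\rho=\log\{uD+2J\log_2(j/m)\}-\frac{2J}{uD}\one_{\{v=2\}}+O(1/D).
\]
The sum of the first term over the active points depends only on the $X$-values, so it is the same in both samples. In row~2, the sample $\bZ$ has $\{2+o(1)\}AmJ^{-1/2}$ fewer points of type~2 than $\bZ^{(0)}$, and as many more of type~3. Thus
\[
T_j(\bZ)-T_j(\bZ^{(0)})=\frac{2dJ}D\Bigl(\frac12-\frac13\Bigr)\{2+o(1)\}AmJ^{-1/2}+O(Am/D)=\{1+o(1)\}\Delta.
\]

\medskip
\textbf{Step 4:} We add the shifts. For $l=0,\ldots,L$, where $L:=\lfloor J^{2/3}\rfloor$, set
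\[
K_l:=2^l\min(mJ^2,n^\kappa),\qquad t_l:=AmJ^2\exp(-l/J^{1/2}).
\]
Uniformly in $l$, we have $K_l=n^{\min(r_m,\kappa)+o(1)}$ and $t_l=n^{r_A+r_m+o(1)}$. By~\eqref{Eq:Cond1}, Proposition~\ref{Prop:Shift} applies to every pair $(K_l,t_l)$, with $Q=[1/3,2/3]^d$ and a fixed $\epsilon<1-\kappa$. Compose the resulting couplings to obtain samples $\bZ^{(1)},\ldots,\bZ^{(L+1)}$ from $f_0$, where $(\bZ^{(l)},\bZ^{(l+1)})$ uses $(K_l,t_l)$. The failure probabilities sum to $o(1)$. Define $\bZ':=\bZ^{(L+1)}$ and
\[
S(j):=\Delta+\sum_{l:K_l\ge j}t_l.
\]

Let $l(j)$ be the least $l$ with $K_l\ge j$, or $L$ if there is none. Then $\min(j/K_l,K_l/j)\le2^{1-|l-l(j)|}$, while $t_l\le t_{l(j)}\exp(|l-l(j)|/J^{1/2})$. The errors in~\eqref{Eq:Shift} therefore sum to $O(t_{l(j)})+o(\Delta)$.

We have $t_{l(j)}=o(S(j))$ uniformly in $j$. Indeed, if $l(j)\le L/2$ then $S(j)\ge J^{1/2}t_{l(j)}/e$, and otherwise $t_{l(j)}\le t_0\exp(-J^{1/6}/3)=o(\Delta)$. Furthermore, in the first case of~\eqref{Eq:Satellite} we have $j\le K_0$, so $AmJ+\Delta=o(t_0)=o(S(j))$. Adding~\eqref{Eq:Satellite} to the $L+1$ shifts gives
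\[
T_j(\bZ)-T_j(\bZ')=\{1+o(1)\}S(j)
\]
uniformly in $j\le n^\kappa$, with probability tending to one. Finally, at most one $K_l$ lies in $[j,2j)$, so $0\le S(j)-S(2j)\le t_{l(j)}$. The theorem follows with $s_n:=S/n$.
\end{proof}

The table mentioned in the introduction classifies the active points by type and row. Its log odds ratio is of order $J^{-1/2}$. Among the first $n^{2/3}$ observations its total count is of order $Jn^{2/3}I(f_n)$, so Fisher's test has power tending to one when $\tau<2/3$.

\begin{proof}[Proof of Corollary~\ref{Cor:Power}]
We have $s_n(j)/s_n(k)\to1$ uniformly over $k/W\le j\le k$. With probability tending to one, therefore, $\bZ'$ is a re-pairing of $\bZ$ and
\[
\hat H^w(\bZ)-\hat H^w(\bZ')=\{1+o(1)\}s_n(k)>0
\]
for every $w\in\mathcal V_n$, where $[k/W,k]$ contains the support of $w$. On this event $\psi_n(\bZ)\le\psi_n(\bZ')$, and we take expectations.
\end{proof}

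\subsection{Proofs from Section~\ref{Sec:Upper}}

Splitting the integral at radius $\delta^{-1/(\alpha+d)}$ shows that a density $g$ on $\R^d$ with bounded $\alpha$th moment satisfies
\begin{equation}
\label{Eq:Tail}
\int\min(g,\delta)\le C\delta^{\alpha/(\alpha+d)}.
\end{equation}
The bias of an entropy estimate may exceed the separation in~\eqref{Eq:Separation}. The key point is that it is almost the same for nearby densities. In the next result $d\ge1$ is a generic dimension, and $\beta>\max(1,d/2)$.

\begin{prop}
\label{Prop:Remainder}
Fix $\epsilon>0$, let $n^\epsilon\le k\le n^{1-\epsilon}$, and let $w\in\mathcal W_d^{(k)}$ have bounded norm. Let $g_0,g_1\in\mathcal F_{d,\theta}$, which may depend on $n$. Suppose that $I_n$ is at least as large as both $\int g_1\log(g_1/g_0)$ and the right-hand side of~\eqref{Eq:Separation}. Then there is one deterministic sequence $(c_n)$ such that, for a sample from either $g=g_0$ or $g=g_1$,
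\[
R:=\hat H^w+\frac1n\sum_{i=1}^n\log g(Z_i)=c_n+o_{\PP}(I_n).
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{Thm:Upper}]
Take any sequence of alternatives satisfying~\eqref{Eq:Separation}. Write $f_0:=f_Xf_Y$, $I_n:=I(f)$ and $I_n^*:=n^{-1}\sum_i\log(f/f_0)(Z_i)$. Since $f\le\gamma$, applying~\eqref{Eq:Tail} to the marginals shows that $\log_+(f/f_0)(Z_1)$ has a uniformly exponential tail. We combine this with the inequality $x\log^2x\le C(1+\log_+x)(x\log x-x+1)$ and truncate at $f/f_0=n^C$, to obtain
\[
\E\log^2(f/f_0)(Z_1)\le CI_n\log n+1/n.
\]
As $nI_n\ge n^\epsilon$, Chebyshev's inequality gives $I_n^*=I_n\{1+o_{\PP}(1)\}$.

Let $\hat I$ be the test statistic and $\hat I^{(1)}$ the first comparison statistic of \texttt{MINTknown}. Apply Proposition~\ref{Prop:Remainder} to $(g_0,g_1)=(f_0,f)$, and in dimension $d_Y$ to $g_0=g_1=f_Y$. The centring constants cancel, leaving $\hat I-\hat I^{(1)}=I_n^*+o_{\PP}(I_n)$. By Markov's inequality for the $p$-value, the probability of acceptance is at most
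\[
q^{-1}\{(B+1)^{-1}+\PP(\hat I^{(1)}\ge\hat I)\}\to0.
\]

For \texttt{MINTunknown}, Lemma~\ref{Lemma:Broken} shows that the density of the re-paired sample with respect to $f_0^{\otimes n}$ has second moment at most $2$. By Cauchy--Schwarz, the conclusion of Proposition~\ref{Prop:Remainder} for $g=f_0$ also holds for the re-paired sample. Since $\sum_i\log f_0(Z_i)$ is invariant under re-pairing, the same argument applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Remainder}]
Put $\delta:=n^{\epsilon/2}k/n$ and $p:=\delta^{\alpha/(\alpha+d)}$, so that $1/n\le p\le n^{-\epsilon/2}I_n$. Let $\Lambda:=Ca(1/n)=n^{o(1)}$, with $C$ large. Call a function $F$ \emph{regular at $z$} if
\[
|F(z+v/\Lambda)-P(v)|\le C\|v\|^\beta\quad\text{for }\|v\|\le1,
\]
for some polynomial $P$ of degree less than $\beta$ with bounded coefficients. Regularity is preserved by products and by composition with smooth functions. If $g\in\mathcal F_{d,\theta}$ and $g(z)\ge1/n$, then $\|\nabla\log g(z)\|\le\Lambda$. By Taylor's theorem, $g/g(z)$ is also regular at $z$, and it lies in $[1/2,2]$ within distance $1/\Lambda$ of $z$.

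\medskip
\textbf{Step 1:} We localise. Write $\lambda:=ng$. For $x$ with $g(x)\ge\delta/8$ and for $s\asymp k$, let $B_{x,s}$ be the ball about $x$ of $\lambda$-mass $s$. Its radius is $o(1/\Lambda)$. Define
\[
e_x(s):=\log\frac{\lambda(x)|B_{x,s}|}s=o(1),\qquad\omega_x(s):=\frac{\partial}{\partial s}\log|B_{x,s}|.
\]
The reciprocal of $\omega_x(s)$ is $|B_{x,s}|$ times the average of $\lambda$ over the boundary of the ball. Hence
\begin{equation}
\label{Eq:omega}
\omega_x(s)\asymp1/k,\qquad|\omega_x(s)-\omega_x(s')|\le C|s-s'|/k^2.
\end{equation}
Let $\ell:=k^{1/2}\log n$ and, for $j$ in the support of $w$, let $\mathcal I_j:=[j-\ell,j+\ell]$. Let $\bar\Gamma_j(x)$ be the $\lambda$-mass of the ball reaching from $x$ to its $j$th neighbour, clipped to $\mathcal I_j$. Write $\bar\Gamma_j$ for the variable $\Gamma_j$ clipped in the same way. Set
\[
\zeta(x):=\sum_jw_j\bigl\{e_x(\bar\Gamma_j(x))+\log\bar\Gamma_j(x)-\Psi(j)\bigr\},
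\]
which is uniformly $o(1)$. We have
\[
nR=\sum_{i=1}^n\sum_jw_j\log\{\lambda(Z_i)V_d\rho_{(j),i}^de^{-\Psi(j)}\}+O(1).
\]
With probability tending to one, all values $g(Z_i)$ and all interpoint distances lie in $[n^{-C},n^C]$. By~\eqref{Eq:Tail}, the points with $g(Z_i)<\delta/8$ then contribute $O_{\PP}(np\log n)$. For all other points the inner sum equals $\zeta(Z_i)$ w.o.p., because the unclipped mass has law $n\,\mathrm{Beta}(j,n-j)$.

Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
\[
\chi_*:=\phi(g_0/\delta)\,\phi(4g_1/g_0)\,\phi(4g_0/g_1),
\]
with $\chi_*:=0$ where either density vanishes. From~\eqref{Eq:Tail} and the bound $\int(g_1-g_0)^2/(g_0+g_1)\le2I_n$, the set $\{\chi_*<1\}$ has probability $O(I_n)$ under both densities. Consequently,
\begin{equation}
\label{Eq:Local}
nR=\sum_{i=1}^n\chi_*(Z_i)\zeta(Z_i)+o_{\PP}(nI_n).
\end{equation}

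Let $G$ be the $1/\Lambda$-neighbourhood of the support of $\chi_*$. On $G$ we have $g_0\asymp g_1$ and $\min(g_0,g_1)\ge\delta/8$, so $k|G|\le Cnp$ by~\eqref{Eq:Tail}. The moment and supremum bounds provide a fixed, finite, smooth partition of unity such that a fixed neighbourhood of the support of each member has probability at most $1/2$ under every density in $\mathcal F_{d,\theta}$. Multiplying by it splits $\chi_*$ into finitely many \emph{pieces}, each regular at every point of $G$.

In Steps~2--5, $\chi$ is one such piece, $g=(1-u)g_0+ug_1$ for some $u\in[0,1]$, and the data form a Poisson process $\eta$ with intensity $\lambda=ng$. We write $S_\chi:=\sum_{x\in\eta}\chi(x)\zeta(x)$.

\medskip
\textbf{Step 2:} We study the function
\[
\Phi_z(s):=\chi(z)\{1+e_z(s)\}-\int\chi(x)\omega_x(s)\one_{\{z\in B_{x,s}\}}\lambda(x)\,dx,
\]
which vanishes for $z\notin G$, and show that
\begin{equation}
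\label{Eq:Influence}
\bar\Phi(z):=\sum_jw_j\E\Phi_z(\bar\Gamma_j)=\tO\bigl(\{k/\lambda(z)\}^{1/2}\bigr)\quad\text{for }z\in G.
\end{equation}
Put $r_0:=\{s/(V_d\lambda(z))\}^{1/d}$ and $h:=\Lambda r_0=o(1)$. For a continuous function $F$ uniformly close to $1$ on $\{\|v\|\le4\}$, and for $\|v\|\le2$, let $r_F(v)$ be the radius of the ball about $v$ on which $F$ has integral $V_d$. Let $\bar F(v)$ be the average of $F$ over the boundary of that ball. A change of variables gives $\Phi_z(s)=\mathcal P\bigl(\lambda(z+r_0\,\cdot)/\lambda(z),\chi(z+r_0\,\cdot)\bigr)$, where
\[
\mathcal P(F,H):=H(0)\{1+d\log r_F(0)\}-\int_{\|v\|\le r_F(v)}\frac{H(v)F(v)}{V_dr_F(v)^d\bar F(v)}\,dv.
\]
For a unit vector $e$, the balls with centre $ye$ and radius $y$ increase with $y$. The domain of integration is therefore $\{ye:0\le y\le y_F(e)\}$, where $y_F(e)$ is the value at which $F$ has integral $V_d$ over this ball. Both $r_F$ and $y_F$ are Lipschitz in $F$ for the supremum norm. So if $F_1$ has a bounded Lipschitz constant and $H,H_1$ are bounded, then
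\[
|\mathcal P(F,H)-\mathcal P(F_1,H_1)|\le C(\|F-F_1\|_\infty+\|H-H_1\|_\infty).
\]
By regularity, it follows that $\Phi_z(s)=\mathcal P(P_1(h\,\cdot),P_2(h\,\cdot))+O(h^\beta)$. Here the polynomials $P_1,P_2$ have bounded coefficients that do not depend on $s$, and $P_1(0)=1$.

By the implicit function theorem, the map $h\mapsto\mathcal P(P_1(h\,\cdot),P_2(h\,\cdot))$ is smooth near zero, with uniformly bounded derivatives of each order. It vanishes at zero, and the reflection $v\mapsto-v$ shows that it is even. Since both $\beta$ and $2\lfloor d/4\rfloor+2$ exceed $d/2$, we obtain
\[
\Phi_z(s)=\sum_{l=1}^{\lfloor d/4\rfloor}c_l(z)h^{2l}+O(h^{d/2})
\]
with bounded coefficients $c_l(z)$. Now $h^{2l}$ is proportional to $s^{2l/d}$, and $\E\bar\Gamma_j^{2l/d}$ differs negligibly from $\Gamma(j+2l/d)/\Gamma(j)$. Thus~\eqref{Eq:Weights} gives~\eqref{Eq:Influence}.

\medskip
\textbf{Step 3:} We compare the means. Up to a negligible error,
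\[
\E S_\chi=\sum_jw_j\E\int\chi(x)e_x(\bar\Gamma_j)\lambda(x)\,dx.
\]
With $\dot\lambda:=n(g_1-g_0)$, we have $\partial_u\log|B_{x,s}|=-\omega_x(s)\int_{B_{x,s}}\dot\lambda$. The derivative in $u$ of the right-hand side above is therefore $\int\dot\lambda\bar\Phi$. By~\eqref{Eq:Influence} and Cauchy--Schwarz,
\begin{equation}
\label{Eq:Means}
\E_{g_1}S_\chi-\E_{g_0}S_\chi=\tO\bigl((nI_nk|G|)^{1/2}\bigr)+o(1)=o(nI_n).
\end{equation}

\medskip
\textbf{Step 4:} We bound the non-linear part of $\bar\Gamma_j(x)$. Let $\pi_j$ be the density of $\Gamma_j$, with $\pi_j:=0$ for $j\le0$, and let $\tilde\eta$ be the compensated process. We have
\[
\bar\Gamma_j(x)=j-\ell+\int_{\mathcal I_j}\one_{\{\eta(B_{x,s})<j\}}\,ds.
\]
The covariance of the integrand with $\eta(A)$ is $-\pi_j(s)\lambda(A\cap B_{x,s})$, where $\lambda(A):=\int_A\lambda$. Hence
\[
\xi_j(x):=\bar\Gamma_j(x)-\E\bar\Gamma_j+\int_{\mathcal I_j}\pi_j(s)\tilde\eta(B_{x,s})\,ds
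\]
is orthogonal to every linear functional of $\tilde\eta$. We claim that, for $x$ in the support of $\chi$,
\begin{equation}
\label{Eq:Cov}
\int\chi(x')\,|\E\xi_j(x)\xi_j(x')|\,\lambda(x')\,dx'=\tO(k).
\end{equation}
Let $r$ be the radius of $B_{x,2k}$. The integrand vanishes unless $B_{x,2k}$ meets $B_{x',2k}$, so we may assume that $\|x-x'\|\le Cr$.

Consider Poisson counts $N,N'$ with means $s,s'$ that share a common Poisson component $U$ of mean $c$ and are otherwise independent. Differentiating the three Poisson laws shows that, for bounded $F$,
\begin{equation}
\label{Eq:Heat}
\partial_c\,\E F(N,N')=\E\{F(N+1,N'+1)-F(N+1,N')-F(N,N'+1)+F(N,N')\}.
\end{equation}
In particular, the derivative of $\PP(N<j,N'<j)$ is
\[
p_c(s,s'):=\PP(N=N'=j-1)=\E\{\pi_{j-U}(s-c)\pi_{j-U}(s'-c)\}.
\]
Writing $c(s,s'):=\lambda(B_{x,s}\cap B_{x',s'})$ and subtracting the covariance of the linear parts, we obtain
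\begin{equation}
\label{Eq:CovFormula}
\E\xi_j(x)\xi_j(x')=\int_{\mathcal I_j^2}\int_0^{c(s,s')}(p_c-p_0)(s,s')\,dc\,ds\,ds'.
\end{equation}
On $(c,\infty)^2$, the function $p_c$ is the joint density of the $j$th arrival times of two unit-rate Poisson processes that agree until time $c$ and are independent afterwards. So its integral is at most one. Moreover, for $c\le j-\ell$, both marginals of $p_c\one_{\mathcal I_j^2}$ are at negligible $L_1$ distance from $\pi_j$.

Let $c_0:=c(j-\ell,j-\ell)$ and $y:=j-c_0\ge\ell$. The range $c\le c_0$ contributes negligibly to~\eqref{Eq:CovFormula}. Since $0\le c(s,s')-c_0\le4\ell$, the remaining range contributes at most $8\ell$ in modulus.

We can do better when $y\ge8\ell$. In that case, for $c\le c_0+4\ell$, we have $j-U\ge y/4$ w.o.p. By~\eqref{Eq:Heat} and the bound $\|\pi_{i-1}-\pi_i\|_1\le Ci^{-1/2}$,
\[
\|\partial_cp_c\|_{L_1(\mathcal I_j^2)}\le\E\|\pi_{j-U-1}-\pi_{j-U}\|_1^2\le C/y.
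\]
At a cost of $O(\ell^2/y)$ we may thus replace $p_c$ by $p_{c_0}$, which leaves $\int_{\mathcal I_j^2}\{c(s,s')-c_0\}(p_{c_0}-p_0)$. Let $A_x:=B_{x,j+\ell}\setminus B_{x,j-\ell}$. Then $c(s,s')$ is a function of $s$, plus a function of $s'$, plus a term between $0$ and $\lambda(A_x\cap A_{x'})$. The first two terms contribute negligibly, since the marginals of $p_{c_0}$ and $p_0$ almost agree. For all values of $y$, therefore,
\begin{equation}
\label{Eq:CovBound}
|\E\xi_j(x)\xi_j(x')|\le C\ell^2/y+2\lambda(A_x\cap A_{x'})+o(1).
\end{equation}

It remains to integrate over $x'$. First, $y-\ell$ is half the mass of the symmetric difference of $B_{x,j-\ell}$ and $B_{x',j-\ell}$, so $y\ge\ell+k\|x-x'\|/(Cr)$. The first term in~\eqref{Eq:CovBound} hence integrates to $O(\ell^2\log n)$. Second, $z\in A_{x'}$ requires the ball about $x'$ passing through $z$ to have mass in $\mathcal I_j$. These balls are nested along each ray from $z$, so along a ray $\|x'-z\|^d$ is confined to an interval of length $O(\ell/\lambda(z))$. The set of such $x'$ therefore has mass $O(\ell)$, and by Fubini's theorem the second term integrates to $O(\ell^2)$. The third term integrates to $o(k)$. This proves~\eqref{Eq:Cov}.

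\medskip
\textbf{Step 5:} We show that
\begin{equation}
\label{Eq:Var}
\mathrm{Var}\Bigl(S_\chi+\sum_{x\in\eta}\chi(x)\Bigr)=\tO(n/k+np).
\end{equation}
Write $F(x,\eta):=\chi(x)\{\zeta(x)-\E\zeta(x)\}$. After centring, the variable in~\eqref{Eq:Var} equals
\begin{equation}
\label{Eq:Three}
\int\chi(1+\E\zeta)\,d\tilde\eta+\biggl\{\sum_{x\in\eta}F(x,\eta\setminus\{x\})-\int F\lambda\biggr\}+\int F\lambda.
\end{equation}
The middle term is a Kabanov--Skorohod integral. By the isometry for such integrals \citep{Last}, its second moment is at most
\[
\E\int F^2\lambda+\E\iint\{F(x,\eta\cup\{z\})-F(x,\eta)\}^2\lambda(x)\lambda(z)\,dx\,dz.
\]
By~\eqref{Eq:omega}, $F=\tO(k^{-1/2})$. Adding $z$ has no effect unless $z\in B_{x,2k}$. When it does have an effect, it changes each $\bar\Gamma_j(x)$ by at most one standard exponential spacing, and so changes $F$ by $O(1/k)$ in $L_2$. The last display is therefore $\tO(n/k)$.

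For the final term in~\eqref{Eq:Three}, we use~\eqref{Eq:omega} to write
\[
\zeta(x)-\E\zeta(x)=\sum_jw_j\omega_x(j)\biggl\{\xi_j(x)-\int_{\mathcal I_j}\pi_j(s)\tilde\eta(B_{x,s})\,ds\biggr\}+\tO(1/k).
\]
The remainder depends only on the points in $B_{x,2k}$, so its integral against $\chi\lambda$ has variance $\tO(nk\cdot k^{-2})$. By~\eqref{Eq:Cov}, the terms involving $\xi_j$ also contribute $\tO(n/k)$. The linear terms combine with the first term in~\eqref{Eq:Three} to give an integral with respect to $\tilde\eta$. On replacing $\omega_x(j)$ by $\omega_x(s)$, we see that its integrand is $\bar\Phi+\tO(k^{-1/2})$. By~\eqref{Eq:Influence}, its variance is $\tO(k|G|+n/k)$. This proves~\eqref{Eq:Var}.

\medskip
\textbf{Step 6:} We return to samples of size $n$. The variable in~\eqref{Eq:Var} depends only on the points in a set of probability $p'\le1/2$. On this set, the law of the sample has density at most
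\[
\frac{\max_i\PP\{\mathrm{Poi}(n(1-p'))=i\}}{\PP\{\mathrm{Poi}(n)=n\}}\le C
\]
with respect to the Poisson law. Apply Chebyshev's inequality to each piece and sum over the pieces. Since $(n/k+np)^{1/2}\le Cn^{1-\epsilon/2}I_n$, this gives
\[
\sum_{i=1}^n\chi_*(Z_i)\zeta(Z_i)+\sum_{i=1}^n\{\chi_*(Z_i)-\E\chi_*(Z_i)\}=\sum_\chi\E_gS_\chi+o_{\PP}(nI_n),
\]
where the expectations on the right are Poisson ones. The second sum on the left has variance at most $n\PP\{\chi_*(Z_1)<1\}=O(nI_n)$, so it is $o_{\PP}(nI_n)$. By~\eqref{Eq:Local} and~\eqref{Eq:Means}, the result holds with $c_n:=n^{-1}\sum_\chi\E_{g_0}S_\chi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Albert et al.(2022)]{ALMM}
Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022) Adaptive test of independence based on HSIC measures. \emph{Ann. Statist.}, \textbf{50}, 858--879.

\bibitem[Auddy et al.(2024)]{ADN}
Auddy, A., Deb, N. and Nandy, S. (2024) Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \emph{Bernoulli}, \textbf{30}, 1640--1668.

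\bibitem[Bai and Hsing(2005)]{BH}
Bai, Z. and Hsing, T. (2005) The broken sample problem. \emph{Probab. Theory Related Fields}, \textbf{131}, 528--552.

\bibitem[Berrett et al.(2021)]{BKS}
Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021) Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.}, \textbf{49}, 2457--2490.

\bibitem[Berrett and Samworth(2017)]{BS}
Berrett, T. B. and Samworth, R. J. (2017) Nonparametric independence testing via mutual information. arXiv:1711.06642, whose numbering we follow. Published in \emph{Biometrika}, \textbf{106} (2019), 547--566.

\bibitem[Berrett et al.(2019)]{BSY}
Berrett, T. B., Samworth, R. J. and Yuan, M. (2019) Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.}, \textbf{47}, 288--318.

\bibitem[Bhattacharya(2020)]{Bhat}
Bhattacharya, B. B. (2020) Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. \emph{Ann. Statist.}, \textbf{48}, 2879--2903.

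\bibitem[Chatterjee(2019)]{Chat}
Chatterjee, S. (2019) A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.}, \textbf{47}, 2140--2171.

\bibitem[Ingster(1987)]{Ing}
Ingster, Yu. I. (1987) Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.}, \textbf{31}, 333--337.

\bibitem[Jiao et al.(2025)]{JWX}
Jiao, S., Wu, Y. and Xu, J. (2025) The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

\bibitem[Kanekar(2025)]{Kan}
Kanekar, R. R. (2025) Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

\bibitem[Kim et al.(2022)]{KBW}
Kim, I., Balakrishnan, S. and Wasserman, L. (2022) Minimax optimality of permutation tests. \emph{Ann. Statist.}, \textbf{50}, 225--251.

\bibitem[Kozachenko and Leonenko(1987)]{KL}
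Kozachenko, L. F. and Leonenko, N. N. (1987) Sample estimate of the entropy of a random vector. \emph{Probl. Inform. Transm.}, \textbf{23}, 95--101.

\bibitem[Kraskov et al.(2004)]{KSG}
Kraskov, A., St\"ogbauer, H. and Grassberger, P. (2004) Estimating mutual information. \emph{Phys. Rev. E}, \textbf{69}, 066138.

\bibitem[Last(2016)]{Last}
Last, G. (2016) Stochastic analysis for Poisson processes. In \emph{Stochastic Analysis for Poisson Point Processes} (G. Peccati and M. Reitzner, eds.), 1--36. Springer.

\bibitem[Lin and Han(2023)]{LH}
Lin, Z. and Han, F. (2023) On boosting the power of Chatterjee's rank correlation. \emph{Biometrika}, \textbf{110}, 283--299.

\bibitem[Seyfried et al.(2025)]{SST}
Seyfried, J., Sen, S. and Tomamichel, M. (2025) Testing (conditional) mutual information. arXiv:2506.03894.

\end{thebibliography}
\end{document}
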